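\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\setlist[enumerate,2]{label=(\alph*)}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\LCP}{LCP}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Complexity Dichotomy for Bilevel Linear Programming with a Single Upper-Level Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Bilevel LP with a Single Upper-Level Variable}
\institute{}
\maketitle

\begin{abstract}
Sugishita and Carvalho proved that bilevel linear programming (LP) is NP-complete when the leader controls one variable, that variable enters one constraint, and all variables lie in $[0,1]$. We determine which sparsity patterns of the follower's matrix cause this hardness. Under the same restrictions, the problem is already NP-complete when the primal graph of the matrix is a path and its entries are $0$ or $\pm1$. It is also NP-complete when the dual graph is a path. In contrast, it is solvable in polynomial time when the incidence graph has bounded treedepth. This yields a dichotomy for every subgraph-closed class of primal graphs or of dual graphs: the problem is in P if the class has bounded treedepth, and NP-complete otherwise. We further show that, with one upper-level variable, the problem is W[1]-hard in the number of lower-level variables and in the number of lower-level constraints. Both the dichotomy and the W[1]-hardness extend to bilevel pricing with a single price. The algorithm rests on a polyhedral result: a polytope of bounded incidence treedepth has only polynomially many vertices in any projection to a space of fixed dimension.
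\end{abstract}

\section{Introduction}

In a bilevel linear program, a \emph{leader} fixes some variables, a \emph{follower} then solves an LP that depends on them, and the leader pays a linear function of both decisions. Ties among the follower's optimal solutions are broken in the leader's favor in the \emph{optimistic} variant and against the leader in the \emph{pessimistic} variant. Unless stated otherwise, we mean the optimistic variant.

The decision version of bilevel LP is NP-hard by a theorem of Jeroslow~\cite{Jeroslow} (see also~\cite{Hansen}), and Buchheim~\cite{Buchheim} placed it in NP. Later work asks which restrictions remove the hardness. Restricting the leader is not enough. Sugishita and Carvalho~\cite{SC} proved NP-completeness with one upper-level variable that appears in one lower-level constraint, and they treated a pricing problem with one price as well. Ketkov and Prokopyev~\cite{KP} independently obtained hardness for one upper-level variable. A closely related earlier result is due to Disser and Skutella~\cite{DS}: it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. Their networks have bounded treewidth and exponentially large data.

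Restricting the follower does help. The problem is polynomial for a fixed number of lower-level variables~\cite{Deng} or constraints~\cite{Basu,Buchheim,KP}, with that number in the exponent. Buchheim and Duer~\cite{BD} recently showed that the problem is W[P]-complete in the number of lower-level variables, and W[P]-hard in the number of lower-level constraints when the follower's LP is in standard form. Their setting puts no bound on the number of upper-level variables.

Two questions remain for a leader with one variable. First, which followers of unbounded size are tractable? Second, does a single upper-level variable allow the size of the follower to be removed from the exponent?

We answer both. For the first, we describe the follower by the primal, dual and incidence graphs of its constraint matrix, as is customary in integer programming~\cite{KLO}. We show that the problem is NP-complete when the primal or the dual graph is a path, and polynomial when the incidence graph has bounded treedepth. Every subgraph-closed class either has bounded treedepth or contains all paths, so this classifies all such classes of primal graphs and of dual graphs. The tractable side includes followers with a fixed number of linking variables, a fixed number of linking constraints, and arbitrarily many blocks of fixed size. It also includes such structures nested to any fixed depth. For comparison, single-level integer programming is NP-hard at constant incidence treedepth~\cite{Eiben}.

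The answer to the second question is negative unless $\mathrm{FPT}=\mathrm{W[1]}$. We obtain hardness for W[1] rather than for W[P] as in~\cite{BD}, but we need only one upper-level variable. In particular, bilevel LP is W[1]-hard in the \emph{total} number of variables.

\textbf{Paper Structure.}
Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:aux} develops the tools for their proofs. Section~\ref{sec:proof} proves the dichotomy and Section~\ref{sec:param} the parameterized hardness. Section~\ref{sec:pricing} transfers both to pricing, and Section~\ref{sec:concl} lists open questions.

\textbf{Conventions.}
Instances are rational and encoded in binary unless stated otherwise. We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector and $e_1$ for the first unit vector. The \emph{treedepth} of a graph is the least height, counted in vertices, of a rooted forest on its vertex set such that every edge of the graph joins a vertex to one of its ancestors. Treedepth does not increase under taking subgraphs, and a nonempty connected graph has a vertex whose deletion lowers it.

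\section{Main Result}\label{sec:main}

We study the class of instances considered in~\cite{SC}:
\begin{equation}\label{P1}\tag{P$_1$}
\min_{x,y}\left\{c_{11}x+c_{12}^\top y:
\begin{array}{l}
0\le x\le 1,\\
\displaystyle y\in\argmin_{y'}\{c_{22}^\top y' : A_{21}x+A_{22}y'\ge b_2,\ 0\le y'\le\one\}
\end{array}\right\},
\end{equation}
where $x$ is a scalar and $A_{22}\in\mathbb{Q}^{m\times n}$. The decision version asks whether some feasible point has objective value at most a given threshold $t$. We call an optimal solution of the lower-level problem a \emph{response} to $x$.

The \emph{primal graph} of a matrix has the columns as vertices, two being adjacent if some row is nonzero in both. The \emph{dual graph} is the primal graph of the transpose. The \emph{incidence graph} is the bipartite graph on rows and columns whose edges are the nonzero entries. The graphs of an instance are those of $A_{22}$. The variable bounds do not count as rows.

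\begin{theorem}\label{thm:main}\mbox{}
\begin{enumerate}
\item For every fixed $d$, problem~\eqref{P1} can be solved in polynomial time on instances whose incidence graph has treedepth at most $d$. This also holds with any fixed number of upper-level variables in $[0,1]$ and with arbitrary linear upper-level constraints on $(x,y)$.
\item The decision version of~\eqref{P1} with $A_{21}=-e_1$ is NP-complete under each of the following restrictions:
\begin{enumerate}
\item the primal graph is a path and all entries of $A_{22}$ lie in $\{0,\pm1\}$;
\item the dual graph is a path;
\item the primal graph has treewidth at most two and all numbers in the input lie in $\{0,\pm1,\pm2\}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Theorem~1 of~\cite{SC} is statement~(ii) without any of the restrictions (a)--(c). Together, the two parts give the dichotomy.

\begin{corollary}\label{cor:dich}
Let $\mathcal G$ be a class of graphs closed under taking subgraphs. Consider the decision version of~\eqref{P1} on instances whose primal graph lies in $\mathcal G$. If $\mathcal G$ has bounded treedepth, it is in P. Otherwise it is NP-complete, even with $A_{21}=-e_1$. The same holds with the dual graph in place of the primal graph.
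\end{corollary}

The incidence graph has treedepth at most $\min\{n,m\}+1$. The next theorem therefore also shows that the exponent in Theorem~\ref{thm:main}(i) must grow with $d$, unless the W[1]-complete problem \textsc{Clique} is fixed-parameter tractable.

\begin{theorem}\label{thm:param}
The decision version of~\eqref{P1} with $A_{21}=-e_1$ is W[1]-hard
\begin{enumerate}
\item with parameter $n$, even if all data are integers encoded in unary;
\item with parameter $m$, even if the bounds $y\le\one$ are redundant.
\end{enumerate}
\end{theorem}

The proofs run as follows. The feasible set of~\eqref{P1} is the preimage of the lower boundary of a polygon, namely the image of all pairs $(x,y)$ satisfying the linear constraints under $(x,y)\mapsto(x,c_{22}^\top y)$. For bounded treedepth, this polygon has few vertices. For hardness on a path, we place the leader's variable in the middle. Each half of the path recognizes the signed sums of a rapidly decreasing sequence, and the two sequences share a signed sum exactly when a \textsc{Partition} instance is solvable. Comparing two counters that are perturbed by a \textsc{Partition} instance is an idea of Disser and Skutella~\cite{DS}; our contribution is to realize it on a path. For Theorem~\ref{thm:param}, we replace the base-3 digit extraction of~\cite{SC} by one in a large base that uses only two variables, or two constraints, per digit.

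\section{Auxiliary Results}\label{sec:aux}

Section~\ref{sec:shadow} proves the polyhedral bound behind the algorithm. Sections~\ref{sec:tri} and~\ref{sec:part} prepare the reductions.

\subsection{Projections of Polytopes of Bounded Treedepth}\label{sec:shadow}

\begin{proposition}\label{prop:shadow}
Let $Q=\{y\in[0,1]^n:Ay\ge b\}$, where the incidence graph of $A\in\R^{m\times n}$ has treedepth at most $d$. For every $r\ge1$ and $\Pi\in\R^{r\times n}$, the polytope $\Pi Q$ has at most $(10n+5m)^{(d+r+1)!}$ vertices.
\end{proposition}

Polynomial bounds of this kind are known for a zonotope, such as the cube, cut by a fixed number of halfspaces~\cite{Poly}. In our setting, linking rows and linking columns may alternate. To treat them alike, we pass to a linear complementarity problem.

Given a square matrix $H$ and a vector $q$, the problem $\LCP(H,q)$ asks for $z$ with
\[
z\ge0,\qquad Hz+q\ge0,\qquad z^\top(Hz+q)=0.
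\]
Call $H$ \emph{positive definite} if $z^\top Hz>0$ for all $z\neq0$; symmetry is not required. In that case, $\LCP(H,q)$ has exactly one solution for every $q$~\cite[Section~3.1]{CPS}. Every principal submatrix of $H$ is again positive definite, and hence invertible. The \emph{graph of $H$} joins indices $i\ne j$ when $H_{ij}\neq0$ or $H_{ji}\ne0$. Define
\[
\kappa(0,r)=0,\qquad \kappa(d,r)=r\,\bigl(1+\kappa(d-1,r+1)\bigr).
\]
Then $\kappa(d,r)=\sum_{j=1}^d r(r+1)\cdots(r+j-1)\le(d+r)!$.

\begin{lemma}\label{lem:supports}
Let $N,r\ge1$, and let $H$ be a positive definite matrix of order at most $N$ whose graph has treedepth at most $d$. Let $q(\theta)$ be affine in $\theta\in\R^r$, and let $z(\theta)$ solve $\LCP(H,q(\theta))$. Then the vectors $z(\theta)$, $\theta\in\R^r$, have at most $(5N)^{\kappa(d,r)}$ distinct supports.
\end{lemma}

\begin{proof}
We use induction on $d$, for all $r$ at once. If $d=0$, the matrix is empty and there is one support. Let $d\ge1$ and $K=(5N)^{\kappa(d-1,r+1)}$.

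The problem splits over the connected components of the graph. Fix a component $C$, and choose $j\in C$ such that $C'=C\setminus\{j\}$ induces a graph of treedepth at most $d-1$. The subvector $z_{C'}(\theta)$ solves
\[
\LCP\bigl(H_{C'C'},\ q_{C'}(\theta)+H_{C'j}\,\zeta\bigr)
\]
for $\zeta=z_j(\theta)$. Regard $(\theta,\zeta)\in\R^{r+1}$ as a free parameter. By induction, $z_{C'}(\theta)$ has at most $K$ supports, so $z_C(\theta)$ has at most $2K$.

For one such support $S\subseteq C$, let $z^S(\theta)\in\R^C$ equal $-H_{SS}^{-1}q_S(\theta)$ on $S$ and zero elsewhere. By uniqueness of the solution, $z_C(\theta)$ has support $S$ if and only if
\[
z^S_i(\theta)>0\quad(i\in S),\qquad
\bigl(H_{CC}z^S(\theta)+q_C(\theta)\bigr)_i\ge0\quad(i\in C\setminus S).
\]
These are sign conditions on $|C|$ affine functions of $\theta$. Collecting them over all $C$ and $S$, we find that the support of $z(\theta)$ is determined by the signs of at most $2KN$ affine functions on $\R^r$.

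Any $h$ affine functions on $\R^r$ realize at most $(2h+1)^r$ sign vectors in $\{-,0,+\}^h$. Indeed, the maximum number $f(h,r)$ satisfies $f(h,r)\le f(h-1,r)+2f(h-1,r-1)$ and $f(0,r)=f(h,0)=1$. Hence there are at most $(4KN+1)^r\le(5NK)^r=(5N)^{\kappa(d,r)}$ supports.
\qed
\end{proof}

The optimality conditions of an LP have a skew-symmetric matrix. We make it positive definite by the usual Tikhonov regularization.

\begin{proof}[of Proposition~\ref{prop:shadow}]
Assume $Q\neq\emptyset$. Append the rows $-y\ge-\one$ to $Ay\ge b$, and call the result $\bar Ay\ge\bar b$. This attaches a leaf to each column in the incidence graph, so the treedepth is at most $d+1$. Put
\[
M=\begin{pmatrix}0&-\bar A^\top\\ \bar A&0\end{pmatrix},\qquad
q(\theta)=\begin{pmatrix}\Pi^\top\theta\\-\bar b\end{pmatrix}.
\]
The solutions $z=(y,\lambda)$ of $\LCP(M,q(\theta))$ are exactly the optimal primal-dual pairs of $\min\{\theta^\top\Pi y:y\in Q\}$. One exists for every $\theta$. For $\varepsilon>0$, the matrix $M+\varepsilon I$ is positive definite of order $2n+m$, and its graph is the incidence graph of $\bar A$. Let $z_\varepsilon(\theta)$ solve $\LCP(M+\varepsilon I,q(\theta))$.

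We first show that $z_\varepsilon=z_\varepsilon(\theta)$ stays bounded as $\varepsilon\to0$. Let $z^*$ solve $\LCP(M,q(\theta))$. Write $w^*=Mz^*+q(\theta)$ and $w_\varepsilon=(M+\varepsilon I)z_\varepsilon+q(\theta)$. Since $M$ is skew-symmetric,
\[
\varepsilon\,(z_\varepsilon-z^*)^\top z_\varepsilon
=(z_\varepsilon-z^*)^\top(w_\varepsilon-w^*)
=-z_\varepsilon^\top w^*-(z^*)^\top w_\varepsilon\le0 .
\]
Thus $\|z_\varepsilon\|_2\le\|z^*\|_2$.

For each vertex $v$ of $\Pi Q$, choose $\theta_v$ such that $v$ is the only minimizer of $\theta_v^\top v'$ over $v'\in\Pi Q$. There are finitely many vertices. We can therefore take a sequence $\varepsilon\to0$ along which every $z_\varepsilon(\theta_v)$ has a constant support $S_v$ and converges to some $z^v=(y^v,\lambda^v)$. In the limit, $z^v$ is nonnegative and vanishes outside $S_v$, while $w^v=Mz^v+q(\theta_v)$ is nonnegative and vanishes on $S_v$. So $y^v$ is optimal for $\theta_v$, and $\Pi y^v=v$.

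Suppose $S_v=S_{v'}$, and let $z=(y^{v'},\lambda^v)$. The vector $Mz+q(\theta_v)$ consists of the first block of $w^v$ and the second block of $w^{v'}$. It is therefore nonnegative and vanishes on $S_v$, while $z\ge0$ vanishes outside $S_v$. Hence $y^{v'}$ is optimal for $\theta_v$, which gives $v'=\Pi y^{v'}=v$.

The supports $S_v$ are thus distinct, and they all occur for a single $\varepsilon$. By Lemma~\ref{lem:supports}, their number is at most $(5(2n+m))^{\kappa(d+1,r)}$.
\qed
\end{proof}

\subsection{Triangular and Lexicographic Lower-Level Problems}\label{sec:tri}

The next lemma gives explicit weights under which a follower evaluates a sequence of convex piecewise linear functions.

\begin{lemma}\label{lem:tri}
For $i\in[n]$, let $F_i(x,y_1,\dots,y_{i-1})$ be a maximum of finitely many affine functions, in each of which $y_j$ has a coefficient of absolute value at most $L_{ij}$. Let $\omega>0$ satisfy $\omega_j\ge2\sum_{i>j}L_{ij}\omega_i$ for all $j$. Then, for every $x$, the only optimal solution of
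\[
\min_y\{\omega^\top y: y_i\ge F_i(x,y_1,\dots,y_{i-1}),\ i\in[n]\}
\]
is the point $\hat y$ given by $\hat y_i=F_i(x,\hat y_1,\dots,\hat y_{i-1})$. If $\hat y\in[0,1]^n$, the same holds with the bounds $0\le y\le\one$ added.
\end{lemma}

\begin{proof}
For each $i$, pick an affine function that attains $F_i$ at $\hat y$, and let $D_{ij}$ be its coefficient of $y_j$. The matrix $D$ is strictly lower triangular, and every feasible $y$ satisfies $\sigma:=(I-D)(y-\hat y)\ge0$. Define $\lambda$ by $\lambda_j=\omega_j+\sum_{i>j}D_{ij}\lambda_i$. If $0<\lambda_i<2\omega_i$ for all $i>j$, then $|\sum_{i>j}D_{ij}\lambda_i|<\omega_j$. By downward induction, $0<\lambda_j<2\omega_j$ for all $j$. Hence $\omega^\top(y-\hat y)=\lambda^\top\sigma\ge0$, and equality forces $\sigma=0$, that is, $y=\hat y$.
\qed
\end{proof}

We also use the following result of Sugishita and Carvalho.

\begin{lemma}[{\cite[Section~3.3]{SC}}]\label{lem:lex}
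Let $A\neq0$ be an integral matrix whose subdeterminants have absolute value at most $\Delta$. Let $c_1,\dots,c_s$ be integral vectors, and let $B\ge3\Delta\max_j\|c_j\|_1$. For every real $b$, the lexicographic minimizers of $(c_1^\top y,\dots,c_s^\top y)$ over $\{y:Ay\ge b\}$ are exactly the minimizers of $\sum_jB^{s-j}c_j^\top y$.
\end{lemma}

After clearing denominators, Hadamard's inequality provides such a $B$ of polynomial size. A lexicographic lower-level objective in~\eqref{P1} can therefore be replaced, in polynomial time, by a linear one that has the same responses to every $x$.

\subsection{Encoding of Partition}\label{sec:part}

An instance of the NP-complete problem \textsc{Partition}~\cite{GJ} consists of positive integers $w_1,\dots,w_k$. A \emph{solution} is a vector $\tau\in\{\pm1\}^k$ with $\sum_i\tau_iw_i=0$. Let $\varepsilon$ be the largest integral power of two with $\varepsilon\sum_iw_i\le4^{-k-1}$. For $i\in[k]$ and $h\in\{1,2\}$, put
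\[
a_{1i}=4^{-i},\qquad a_{2i}=4^{-i}+\varepsilon w_i,\qquad S_h(\tau)=\sum_{i=1}^k\tau_ia_{hi}.
\]

\begin{lemma}\label{lem:part}\mbox{}
\begin{enumerate}
\item For $h\in\{1,2\}$, we have $\sum_{j=1}^ka_{hj}<1/2$ and $\sum_{j=i+1}^ka_{hj}<a_{hi}$ for all $i\in[k]$.
\item If $\tau$ is a solution, then $S_1(\tau)=S_2(\tau)$.
\item If $\tau,\tau'\in\{\pm1\}^k$ and $|S_1(\tau)-S_2(\tau')|<\varepsilon$, then $\tau$ is a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le i\le k$ we have $\sum_{j>i}a_{hj}\le4^{-i}/3+4^{-k-1}$, which gives~(i). Statement~(ii) follows from $S_2(\tau)-S_1(\tau)=\varepsilon\sum_i\tau_iw_i$. For~(iii), suppose that $\tau$ and $\tau'$ first differ at index $i$. Then
\[
|S_1(\tau)-S_2(\tau')|\ge2\cdot4^{-i}-\tfrac23\cdot4^{-i}-4^{-k-1}>4^{-k}>\varepsilon,
\]
a contradiction. So $\tau=\tau'$, and the integer $\sum_i\tau_iw_i$ has absolute value less than one.
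\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We give the algorithm first and the reductions afterwards.

\begin{proof}[of Theorem~\ref{thm:main}(i)]
Let the leader have a fixed number $n_1$ of variables. Put
\[
Q=\{(x,y)\in[0,1]^{n_1+n}:A_{21}x+A_{22}y\ge b_2\},\qquad \Pi(x,y)=(x,c_{22}^\top y).
\]
If $Q=\emptyset$, the instance is infeasible. Otherwise, the incidence graph of $(A_{21}\ A_{22})$ has treedepth at most $d+n_1$. By Proposition~\ref{prop:shadow}, $\Pi Q\subseteq\R^{n_1+1}$ has polynomially many vertices. Each is the image of a vertex of $Q$ and so has polynomial size.

We compute $\Pi Q$ by the standard method of inner approximation, whose planar case goes back to Eisner and Severance~\cite{ES}. Optimizing a linear function over $\Pi Q$, with ties broken lexicographically, takes $n_1+2$ LPs over $Q$ and returns a vertex of $\Pi Q$. Start with a set $V$ containing one vertex. In each round, compute a system of inequalities that describes the convex hull of $V$. This takes polynomial time because the dimension is fixed. For each inequality, find a vertex of $\Pi Q$ that maximizes its violation, and add that vertex to $V$ if the violation is positive. Every round but the last adds a vertex. After polynomially many rounds, we obtain
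\[
\Pi Q=\{(x,s):\alpha_j^\top x+\beta_js\ge\gamma_j,\ j\in J\}.
\]

Let $(x,y)\in Q$. Then $y$ is a response to $x$ if and only if the last coordinate of $\Pi(x,y)$ cannot be decreased within $\Pi Q$. This holds if and only if some inequality with $\beta_j>0$ is tight at $\Pi(x,y)$. For each such $j$, minimize the leader's objective over
\[
\{(x,y)\in Q:\alpha_j^\top x+\beta_jc_{22}^\top y=\gamma_j\},
\]
subject to the upper-level constraints, if there are any. The best of these solutions is optimal. If all these LPs are infeasible, so is the instance.
\qed
\end{proof}

Now fix a \textsc{Partition} instance and the numbers of Section~\ref{sec:part}. The first reduction has lower-level variables $y_0$ and $y_{hi}$ for $h\in\{1,2\}$ and $i\in[k]$. Both $y_{10}$ and $y_{20}$ stand for $y_0$. The follower solves
\begin{equation}\label{P2}\tag{P$_2(x)$}
\min_{0\le y\le\one}\left\{2y_0+\sum_{h=1}^2\sum_{i=1}^k2^{-i}y_{hi}:
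\begin{array}{ll}
y_0\ge x,\\
y_{hi}\ge y_{h,i-1}-a_{hi},\quad&\forall h,i,\\
y_{hi}\ge a_{hi}-y_{h,i-1},&\forall h,i
\end{array}\right\}.
\end{equation}
The leader minimizes $y_{1k}+y_{2k}$, and the threshold is $0$. The primal graph is the path $y_{1k},\dots,y_{11},y_0,y_{21},\dots,y_{2k}$.

\begin{lemma}\label{lem:primal}
For every $x\in[0,1]$, problem~\eqref{P2} has a unique optimal solution. This solution satisfies $y_{1k}=y_{2k}=0$ for some $x\in[0,1]$ if and only if the \textsc{Partition} instance has a solution.
\end{lemma}

\begin{proof}
The weights satisfy the hypothesis of Lemma~\ref{lem:tri}. The unique response is therefore given by $y_0=x$ and $y_{hi}=|y_{h,i-1}-a_{hi}|$, and these values lie in $[0,1]$.

Suppose $y_{1k}=y_{2k}=0$. Unrolling $y_{h,i-1}=a_{hi}\pm y_{hi}$ gives $x=S_1(\tau)=S_2(\tau')$ for some $\tau,\tau'\in\{\pm1\}^k$. By Lemma~\ref{lem:part}(iii), $\tau$ is a solution.

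Conversely, let $\tau$ be a solution. Negating it if necessary, assume $\tau_1=1$. Put $R_{hi}=\sum_{j=i+1}^k\tau_ja_{hj}$. By Lemma~\ref{lem:part}(i), $R_{h,i-1}$ has sign $\tau_i$, so $|R_{h,i-1}|=a_{hi}+\tau_iR_{hi}$. Take $x=S_1(\tau)=S_2(\tau)\in[0,1]$. Induction on $i$ gives $y_{hi}=|R_{hi}|$, and hence $y_{hk}=0$.
\qed
\end{proof}

In the second reduction, the signed sums appear in the follower's dual solution. Put $a_{h,k+1}=\varepsilon/4$, $u_i=2^{-i-1}$ and $\ell_i=k+2-i$. There are variables $p_{hi}$ and $q_{hi}$ for $h\in\{1,2\}$ and $i\in[k+1]$, and the follower solves
\begin{equation}\label{P3}\tag{P$_3(x)$}
\begin{aligned}
\min_{p,q}\quad&\sum_{h=1}^2\sum_{i=1}^{k+1}\bigl((1-a_{hi})\,p_{hi}+(\ell_i+\ell_{i+1}+a_{hi})\,q_{hi}\bigr)\\
\text{s.t.}\quad&p_{11}+q_{11}+p_{21}+q_{21}\ge x,\\
&p_{hi}+q_{hi}\ge p_{h,i-1}-q_{h,i-1},\qquad h\in\{1,2\},\ 2\le i\le k+1,\\
&0\le p_{hi},q_{hi}\le u_i,\qquad h\in\{1,2\},\ i\in[k+1].
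\end{aligned}
\end{equation}
The dual graph is a path with the first row in the middle. Rescaling the variables turns their bounds into $[0,1]$ and changes neither this graph nor $A_{21}$. The leader minimizes $\sum_h(q_{h,k+1}-p_{h,k+1})$, and the threshold is $-2u_{k+1}$. A response meets the threshold exactly when
\begin{equation}\label{eq:target}
p_{h,k+1}=u_{k+1},\qquad q_{h,k+1}=0\qquad(h=1,2).
\end{equation}

\begin{lemma}\label{lem:dual}
If an optimal solution of~\eqref{P3} satisfies~\eqref{eq:target} for some $x\in[0,1]$, then the \textsc{Partition} instance has a solution. If it has a solution, then for some $x\in[0,1]$ every optimal solution satisfies~\eqref{eq:target}.
\end{lemma}

\begin{proof}
Let $\lambda_{hi}$ be the multiplier of the row with $p_{hi}$ on its left-hand side. Thus $\lambda_{11}=\lambda_{21}$. Put $\lambda_{h,k+2}=0$ and $\mu_{hi}=\lambda_{hi}-\ell_i$, so that $\mu_{h,k+2}=0$. The reduced costs of $p_{hi}$ and $q_{hi}$ are
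\begin{align*}
\bar p_{hi}&=1-a_{hi}-\lambda_{hi}+\lambda_{h,i+1}=-\mu_{hi}-(a_{hi}-\mu_{h,i+1}),\\
\bar q_{hi}&=\ell_i+\ell_{i+1}+a_{hi}-\lambda_{hi}-\lambda_{h,i+1}=-\mu_{hi}+(a_{hi}-\mu_{h,i+1}).
\end{align*}
A feasible point is optimal if and only if there is $\lambda\ge0$ with three properties: rows with a positive multiplier are tight, variables with positive reduced cost are zero, and variables with negative reduced cost are at their upper bounds. Such a $\lambda$ then has these properties with respect to every optimal solution.

Suppose an optimal solution satisfies~\eqref{eq:target}, and fix $h$. We claim that $p_{hi}>0$ and $p_{hi}+q_{hi}<2u_i$ for all $i\in[k+1]$. This holds for $i=k+1$. Assume it for $i+1$, where $i\in[k]$. Then $\bar p_{h,i+1}\le0$, so $\lambda_{h,i+1}\ge1-a_{h,i+1}>0$. The corresponding row is tight, and therefore
\[
0<p_{hi}-q_{hi}<2u_{i+1}=u_i .
\]
This proves the claim for $i$. It also shows that $p_{hi}$ or $q_{hi}$ lies strictly between its bounds and so has reduced cost zero. Hence $\mu_{hi}=\pm(a_{hi}-\mu_{h,i+1})$ for all $i\in[k]$. Moreover, $\bar p_{h,k+1}\le0\le\bar q_{h,k+1}$ means $|\mu_{h,k+1}|\le\varepsilon/4$. Unrolling the recursion gives $\tau^h\in\{\pm1\}^k$ with $|\mu_{h1}-S_h(\tau^h)|\le\varepsilon/4$. Since $\mu_{11}=\mu_{21}$, Lemma~\ref{lem:part}(iii) shows that $\tau^1$ is a solution.

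Conversely, let $\tau$ be a solution. Put $\sigma_1=\tau_1$ and $\sigma_i=-\tau_{i-1}\tau_i$ for $2\le i\le k$. Define
\[
\mu_{h,k+1}=0,\qquad \mu_{hi}=\sigma_i(a_{hi}-\mu_{h,i+1})\quad(i=k,\dots,1).
\]
Then $\mu_{h1}=S_h(\tau)$, so $\mu_{11}=\mu_{21}$ as required. By Lemma~\ref{lem:part}(i), $\lambda_{hi}=\ell_i+\mu_{hi}>0$ for $i\in[k+1]$, and $a_{hi}-\mu_{h,i+1}>0$ for $i\in[k]$. It follows that $\bar p_{hi}=0<\bar q_{hi}$ if $\sigma_i=-1$, and $\bar p_{hi}<0=\bar q_{hi}$ if $\sigma_i=1$. We also have $\bar p_{h,k+1}<0<\bar q_{h,k+1}$.

Define a primal point by starting from~\eqref{eq:target}. For $i=k,\dots,1$, let $\xi=p_{h,i+1}+q_{h,i+1}\in[0,u_i]$ and set
\[
(p_{hi},q_{hi})=\begin{cases}(\xi,\,0)&\text{if }\sigma_i=-1,\\(u_i,\,u_i-\xi)&\text{if }\sigma_i=1.\end{cases}
\]
Take $x=\sum_h(p_{h1}+q_{h1})\in[0,1]$. All rows are tight, so $\lambda$ certifies that this point is optimal. Since $\bar p_{h,k+1}<0<\bar q_{h,k+1}$, every optimal solution satisfies~\eqref{eq:target}.
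\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(ii)]
The problem is in NP by~\cite{Buchheim}. Lemmata~\ref{lem:primal} and~\ref{lem:dual} prove hardness under (a) and (b).

For (c), we generate the numbers in~\eqref{P2} with auxiliary variables. This is a known device (see~\cite{SC} and the references there), and the point here is to keep the treewidth at two. Add variables $r_{hi}$, $i\in[k]$, with $2r_{hi}=y_{hi}+r_{h,i+1}$, where $r_{h,k+1}$ stands for $0$. The follower's objective then equals $2y_0+r_{11}+r_{21}$. Each $a_{hi}$ has a binary expansion $\sum_{j=1}^L\beta_j2^{-j}$ of polynomial length. For each pair $(h,i)$, add fresh variables $s_1,\dots,s_L$ with $2s_j=\beta_j+s_{j+1}$, where $s_{L+1}$ stands for $0$, and replace $a_{hi}$ by $s_1$. Write each equation as two inequalities. The new variables are determined by the old ones and lie in $[0,1]$, so Lemma~\ref{lem:primal} still applies. All data now lie in $\{0,\pm1,\pm2\}$.

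In the primal graph, first delete $s_L,\dots,s_1$ for each pair $(h,i)$. Then delete $y_{hk},r_{hk},\dots,y_{h2},r_{h2}$ for each $h$. When a vertex is deleted, its remaining neighbors form a clique of size at most two. What is left is the path $r_{11},y_{11},y_0,y_{21},r_{21}$. Hence the treewidth is at most two.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:dich}]
Suppose a rooted forest of height $d$ witnesses the treedepth of the primal graph. The columns that are nonzero in a given row form a clique, so they lie on one root-to-leaf path. Attach the row as a leaf below the deepest of them, or as a new root if the row is zero. This shows that the incidence graph has treedepth at most $d+1$. The same argument works for the dual graph, so Theorem~\ref{thm:main}(i) covers classes of bounded treedepth.

A graph of treedepth $d$ contains a path on $d$ vertices, because a depth-first search forest has height at least $d$. A subgraph-closed class of unbounded treedepth therefore contains all paths, and Theorem~\ref{thm:main}(ii) applies.
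\qed
\end{proof}

\section{Parameterized Complexity}\label{sec:param}

We prove Theorem~\ref{thm:param} by two reductions from \textsc{Clique}, which is W[1]-hard in the clique size $k$~\cite{DF}. Vertices are represented by tangents to a parabola. Encodings in convex position are a familiar tool for hardness in the dimension (see, e.g.,~\cite{KKW}), and chaining polygons to obtain a large projection is the idea behind deformed products~\cite{AZ}.

Let $G$ be a graph on the vertex set $\{2,\dots,N-1\}$, and let $2\le k\le N-2$. Define the set of \emph{conflicts}
\[
\mathcal C=\{(i,u,j,v):1\le i<j\le k,\ u,v\in[N],\ uv\text{ is not an edge of }G\}.
\]
A tuple $(u_1,\dots,u_k)\in[N]^k$ lists a $k$-clique if and only if no $(i,u_i,j,u_j)$ is a conflict.

Let $\delta(p)$ be the distance from $p$ to the nearest even integer. For $x\in[0,1]$, define numbers in $[0,N]$ by
\[
p_1=Nx,\qquad p_{i+1}=N\delta(p_i)\quad(i\in[k]).
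\]
For $u\in[N]$, let $I_u=[u-1,u]$ and $I'_u=[u-1+1/N,\,u-1/N]$.

\begin{lemma}\label{lem:select}\mbox{}
\begin{enumerate}
\item If $i\in[k]$ and $p_i\in I_u$, then $p_i\in I'_u$ if and only if $p_{i+1}\in[1,N-1]$.
\item For any vertices $u_1,\dots,u_k$ of $G$, some $x\in[0,1]$ gives $p_i\in I'_{u_i}$ for all $i\in[k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $N\delta$ maps $I_u$ affinely onto $[0,N]$, which proves~(i). For~(ii), start from $p_{k+1}=1$. For $i=k,\dots,1$, let $p_i$ be the preimage of $p_{i+1}$ in $I_{u_i}\subseteq[1,N-1]$. Take $x=p_1/N$ and apply~(i).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:param}(i)]
For $u\in\{0,\dots,N\}$, let
\[
T_u(p)=2up-u^2+1=p^2+1-(p-u)^2 .
\]
Let $E(p)$ and $O(p)$ be the maxima of $T_u(p)$ over even and odd $u$, respectively. For $p\in[0,N]$,
\[
E(p)=p^2+1-\delta(p)^2,\qquad O(p)=p^2+1-(1-\delta(p))^2 .
\]
Both lie in $[0,R]$ with $R=N^2+1$, and $\delta(p)=(1+O(p)-E(p))/2$. For $u\in[N]$, put
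\begin{align*}
s_u(p)&=E(p)+O(p)-T_{u-1}(p)-T_u(p)\\
&=(p-u+1)^2+(p-u)^2-\delta(p)^2-(1-\delta(p))^2 .
\end{align*}
This vanishes on $I_u$. If $\dist(p,I_u)=\rho>0$, it is at least $(1+\rho)^2-1$. So $s_u(p)\ge2\dist(p,I_u)$ on $[0,N]$.

The follower has the $2k+2$ variables $y_0,g_1,h_1,\dots,g_k,h_k,z$, in this order. We abbreviate the affine expressions
\begin{gather*}
P_1=Ny_0,\qquad P_{i+1}=N(1+Rh_i-Rg_i)/2,\\
D_{iu}=Rg_i+Rh_i-T_{u-1}(P_i)-T_u(P_i).
\end{gather*}
Besides the variable bounds, the constraints are
\begin{align*}
y_0&\ge x,\\
Rg_i&\ge T_u(P_i)&&(i\in[k],\ u\in\{0,\dots,N\}\text{ even}),\\
Rh_i&\ge T_u(P_i)&&(i\in[k],\ u\in\{0,\dots,N\}\text{ odd}),\\
z&\ge\max\{0,\ 1-N(D_{iu}+D_{jv})\}&&((i,u,j,v)\in\mathcal C).
\end{align*}
This system has the form of Lemma~\ref{lem:tri}, with all coefficients bounded by an integer $L$ that is polynomial in $N$. Give the $j$-th variable the weight $B^{-j}$, where $B=2L+1$. These weights satisfy the hypothesis of the lemma. The unique response therefore has $y_0=x$, $P_i=p_i$, $Rg_i=E(p_i)$, $Rh_i=O(p_i)$ and
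\[
z=\max\Bigl\{0,\ \max_{(i,u,j,v)\in\mathcal C}\bigl(1-Ns_u(p_i)-Ns_v(p_j)\bigr)\Bigr\}.
\]
All variables take values in $[0,1]$. The leader minimizes $z$, and the threshold is $0$.

Suppose $G$ has no $k$-clique. Given $x$, choose $u_i$ with $p_i\in I_{u_i}$. Some $(i,u_i,j,u_j)$ is a conflict, so $z=1$. Now suppose $u_1,\dots,u_k$ form a clique, and take $x$ from Lemma~\ref{lem:select}(ii). Every conflict $(i,u,j,v)$ has $u\neq u_i$ or $v\ne u_j$. Thus $s_u(p_i)+s_v(p_j)\ge2/N$, and $z=0$.

The constraint data are integers bounded by a polynomial in $N$. It remains to make the objective small. Rename the variables $\xi_1,\dots,\xi_{2k+2}$, and add variables $r_1,\dots,r_{2k+2}$ with $Br_j=\xi_j+r_{j+1}$, where $r_{2k+3}$ stands for $0$. These lie in $[0,1]$, and the follower's objective equals $r_1$. The resulting instance has $n=4k+4$ and can be written in unary in polynomial time.
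\qed
\end{proof}

The second reduction uses a block with two rows. For real $p$, let
\[
Y(p)=\Bigl\{y\in\R^N: y\ge0,\ \sum_{u=1}^Ny_u\le1,\ \sum_{u=1}^Nuy_u\ge p\Bigr\}.
\]
For $r\in\{1,2\}$, let $\varphi_r$ be the continuous function on $[0,N]$ with $\varphi_r(0)=0$ and slope $u^r$ on $I_u$. Put $\Phi_r(y)=\sum_u\varphi_r(u)y_u$.

\begin{lemma}\label{lem:block}
For $p\in[0,N]$, the minimum of $\Phi_r$ over $Y(p)$ is $\varphi_r(p)$. It is attained only at the point $\hat y(p)$ with $\hat y_u(p)=\max\{0,1-|p-u|\}$.
\end{lemma}

\begin{proof}
View $y\in Y(p)$ as a probability distribution on $\{0,\dots,N\}$, with the missing mass at $0$. Its mean is at least $p$. The function $\varphi_r$ is convex and strictly increasing, so Jensen's inequality gives $\Phi_r(y)\ge\varphi_r(p)$. Its slopes are distinct, so equality holds exactly when the mean is $p$ and the support lies in a single interval $I_u$.
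\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:param}(ii)]
The follower has variables $y^i\in\R^N$ for $i\in[k+1]$, variables $g^i,h^i\in\R^N$ for $i\in[k]$, and $z\in\R^{\mathcal C}$. Let $Z_{iu}$ be the sum of $z_e$ over the conflicts $e$ that have $(i,u)$ as their first or second pair. Put $M_i=\sum_uuy^i_u$ and $\eta=1/(2N^2)$. The constraints are
\begin{align*}
&y^1\in Y(Nx),\qquad y^{i+1}\in Y\Bigl(N\sum_{u\text{ odd}}y^i_u\Bigr)&&(i\in[k]),\\
&g^i\in Y\Bigl(M_i-2\eta\sum_uuZ_{iu}\Bigr),\qquad h^i\in Y\Bigl(M_i+\eta\sum_uZ_{iu}\Bigr)&&(i\in[k]),\\
&z\ge0,\qquad \one^\top z\le1 .
\end{align*}
Apart from nonnegativity, there are $m=6k+3$ rows, and they imply that every variable is at most one. Only one row contains $x$, and dividing it by $N$ gives $A_{21}=-e_1$. The follower lexicographically minimizes $\Phi_1(y^1),\dots,\Phi_1(y^{k+1})$ and finally
\begin{equation}\label{eq:last}
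\sum_{i=1}^k\bigl(\Phi_1(g^i)+\Phi_2(h^i)\bigr)+\eta\sum_{e=(i,u,j,v)\in\mathcal C}\bigl(u^2+v^2-\tfrac12\bigr)z_e .
\end{equation}
By Lemma~\ref{lem:lex}, this can be expressed by one linear objective. The leader minimizes
\begin{equation}\label{eq:leader}
\sum_{i=2}^{k+1}\Bigl(1-\sum_{u=1}^{N-1}y^i_u\Bigr)+\one^\top z
\end{equation}
with threshold $0$; the additive constant can be moved into the threshold.

We have $\sum_{u\text{ odd}}\hat y_u(p)=\delta(p)$. Hence the point with $y^i=\hat y(p_i)$, $g^i=h^i=y^i$ and $z=0$ is feasible. By Lemma~\ref{lem:block} and induction on $i$, every response has $y^i=\hat y(p_i)$, and so $M_i=p_i$.

All terms of~\eqref{eq:leader} are nonnegative. The first sum vanishes if and only if $p_2,\dots,p_{k+1}\in[1,N-1]$. By Lemma~\ref{lem:select}(i), this means that there are $u_1,\dots,u_k\in[N]$ with $p_i\in I'_{u_i}$ for all $i\in[k]$. Consider such an $x$. For every feasible $z$, the arguments of $Y$ in the constraints on $g^i$ and $h^i$ differ from $p_i$ by at most $2\eta N=1/N$. They thus stay in $I_{u_i}$, where $\varphi_1$ and $\varphi_2$ have slopes $u_i$ and $u_i^2$. By Lemma~\ref{lem:block}, minimizing~\eqref{eq:last} over $g$ and $h$ leaves a constant plus
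\[
\eta\sum_{e=(i,u,j,v)\in\mathcal C}\Bigl((u-u_i)^2+(v-u_j)^2-\tfrac12\Bigr)z_e .
\]
If $u_1,\dots,u_k$ form a clique, all coefficients are positive, and every response has $z=0$. Otherwise some coefficient is negative, and every response has $\one^\top z=1$. Together with Lemma~\ref{lem:select}(ii), this shows that the leader can reach the value $0$ if and only if $G$ has a $k$-clique.
\qed
\end{proof}

\begin{remark}
The exponent in Proposition~\ref{prop:shadow} must be at least exponential in $d$, already for $r=2$. Take the first reduction without $z$ and without the variables $r_j$, and fix $k=2^s-2$. The primal graph is contained in a path on $2^s-1$ vertices in which each vertex is replaced by two adjacent copies. The incidence graph, including $x$, thus has treedepth at most $2s+2$, and there are $O(N)$ rows. Since responses are unique, the response is affine on any interval on which the follower's optimal value is affine. But $p_{k+1}$ is an affine function of the response and has $N^k$ linear pieces as a function of $x$. The projection to $(x,c_{22}^\top y)$ therefore has more than $N^{2^s-2}$ vertices.
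\end{remark}

\begin{remark}
The statements about~\eqref{P1} in Theorems~\ref{thm:main} and~\ref{thm:param} and in Corollary~\ref{cor:dich} also hold for its pessimistic variant. That variant is the optimistic problem with the lexicographic lower-level objective $(c_{22}^\top y,-c_{12}^\top y)$ and the same matrix. So Lemma~\ref{lem:lex} transfers the algorithm and the membership in NP. In each of our reductions, a yes-instance has an $x$ for which every response meets the threshold, while in a no-instance no response to any $x$ meets it. The hardness therefore does not depend on how ties are broken.
\end{remark}

\section{Extension to Bilevel Pricing}\label{sec:pricing}

Sugishita and Carvalho~\cite{SC} also proved NP-completeness when the leader's variable is a price in the follower's objective. With bounded variables, this problem reads
\begin{equation}\label{P4}\tag{P$_4$}
\min_{x\in[0,1],\,y}\Bigl\{c_{12}^\top y: y\in\argmin_{y'}\{c_{22}^\top y'+xD_2y':A_{22}y'\ge b_2,\ 0\le y'\le\one\}\Bigr\},
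\end{equation}
where $D_2$ is a row vector.

\begin{theorem}\label{thm:pricing}
Problem~\eqref{P4} is solvable in polynomial time when the incidence graph has bounded treedepth. With $D_2=e_1^\top$, its decision version is NP-complete when the primal graph is a path, NP-complete when the dual graph is a path, and W[1]-hard in each of $n$ and $m$. In particular, the dichotomy of Corollary~\ref{cor:dich} holds for~\eqref{P4}.
\end{theorem}

\begin{proof}
Let $Q$ be the follower's feasible set and $\Pi y=(c_{22}^\top y,D_2y)$. For bounded treedepth, the polygon $\Pi Q$ can be computed in polynomial time as in Section~\ref{sec:proof}. List its faces on which the linear function with coefficients $(1,x)$ is minimal for some $x\in[0,1]$. The responses are exactly the preimages of these faces in $Q$, so one LP per face solves~\eqref{P4}.

Membership in NP is shown in~\cite[Section~6]{SC}. For hardness, take one of our instances of~\eqref{P1}; all have $c_{11}=0$. Write $\xi$ for its upper-level variable and $v(\xi)$ for the follower's optimal value. The function $v$ is finite, convex and piecewise linear on $[0,1]$. The vertices of its graph have polynomial size, so we can compute a positive integer $\Gamma$ of polynomial size that bounds the absolute values of its slopes. Now hand $\xi$ to the follower, who solves
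\[
\min_{\xi,y}\Bigl\{\frac{c_{22}^\top y}{2\Gamma}+\Bigl(x-\frac12\Bigr)\xi:\ A_{21}\xi+A_{22}y\ge b_2,\ (\xi,y)\in[0,1]^{n+1}\Bigr\}.
\]
If $(\xi,y)$ is optimal for some price $x$, then $y$ is a response to $\xi$ in the original instance. Conversely, let $y$ be a response to $\xi$. Choose $x\in[0,1]$ such that $\Gamma(1-2x)$ is a subgradient of $v$ at $\xi$. Then $(\xi,y)$ is optimal for this price. With the same upper-level objective, the two instances therefore have the same optimal value.

The transformation keeps $m$ and increases $n$ by one. Since $A_{21}=-e_1$, it also keeps the dual graph. For the primal graph, start from~\eqref{P2}, delete the row $y_0\ge x$, and regard $y_0$ as the upper-level variable. The proof of Lemma~\ref{lem:primal} is unaffected, and the transformation restores the original path.
\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For bilevel LP with one upper-level variable, bounded treedepth is the exact boundary of tractability among subgraph-closed classes of primal or dual graphs, assuming $\mathrm P\neq\mathrm{NP}$. The problem is also W[1]-hard in either dimension of the follower's matrix. Both conclusions hold for pricing with one price.

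Three questions are left open. Our instances on paths contain numbers with polynomially many bits, and we prove strong NP-hardness only for primal treewidth two. We do not know whether it holds on paths. We also do not know whether the problems of Theorem~\ref{thm:param} belong to W[1]. Finally, for planar projections, the best exponent in Proposition~\ref{prop:shadow} is determined only to lie between $2^{\Omega(d)}$ and $2^{O(d\log d)}$.

\end{document}
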